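# Courbes principales en ligne sur une grille : une preuve élémentaire de la borne de regret

Claude

*Autonomous unpublished manuscript*

*(Online principal curves on a grid: an elementary proof of the regret bound)*

**Résumé.** Li, Guedj et Loustau ont énoncé une borne de regret pour un algorithme quasi-bayésien qui apprend des lignes polygonales de longueur au plus $L$. Nous en donnons une preuve courte et complète dans leur cadre : les données restent dans une boule de rayon $R$ de $\mathbb{R}^d$, et les sommets sur une grille dont le cardinal est majoré en fonction de $R,d,L$. Les constantes sont explicites.

**Mots-clés.** Apprentissage séquentiel, Courbes principales, Poids exponentiels, Regret.

**Abstract.** Li, Guedj and Loustau stated a regret bound for a quasi-Bayesian algorithm that learns polygonal lines of length at most $L$. We give a short and complete proof in their setting: the data lie in a ball of radius $R$ in $\mathbb{R}^d$, and the vertices lie on a grid whose size is bounded in terms of $R,d,L$. The proof uses only the sign and the size of the algorithm's quadratic term. It needs no variance inequality, symmetrization or Kullback–Leibler duality, and its constants are explicit.

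**Keywords.** Exponential weights, Principal curves, Regret, Sequential learning.

## 1 Introduction

The first principal component summarizes a cloud of points by a straight line, and a principal curve does so by a line that may bend. Hastie and Stuetzle [1] defined such curves through a self-consistency property. Kégl, Krzyżak, Linder and Zeger [2] instead minimized the mean squared distance to the curve under a length constraint. Biau and Fischer [3] then selected the length and the number of segments by penalization.

Li, Guedj and Loustau [4] considered data that arrive one point at a time. In each round their algorithm draws a polygonal line from a Gibbs quasi-posterior. For bounded data and a grid of vertices of bounded size, their Theorem 1 bounds the expected regret after $T$ rounds, against lines with $k$ segments, by $C_{R,d,L}\sqrt{kT}+C_d\sqrt{LT}$.

No proof is printed in [4], but one can be assembled from earlier work. The algorithm is an instance of Audibert's SeqRand [5], whose weights contain a quadratic term that depends on the previous random draws. It is therefore covered by [5, Theorem 4.6], which is applied to clustering in [6, Proposition 1]. Audibert's analysis establishes a variance inequality by symmetrization, sums it under the joint law of the draws, and concludes with the duality formula for the Kullback–Leibler divergence. A prior on curves must then be built. Guedj and Li [7] later analysed a different, perturbed-leader algorithm for principal curves, with a separate lemma that counts polygonal lines.

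Our aim is to prove the theorem of [4], for the same algorithm, without these tools. The argument rests on two observations:

1. The quadratic term is nonnegative and small. It can be discarded when the total weight is bounded from above, and replaced by a constant when the weight of one curve is bounded from below. This works for every outcome of the draws, so no variance inequality is needed.
2. A line with $k$ segments is determined by $k+1$ grid points. This crude count is enough to build the prior.

What remains is the classical comparison of total and individual weights, due to Littlestone and Warmuth [8] and Vovk [9]; see also [10] and [11, Chapters 2 and 4]. Cohen-Addad, Guedj, Kanade and Rom [12] apply multiplicative weights, without a quadratic term, to $k$-means on a grid. Priors that decay exponentially with complexity are also standard, and appear for instance in [6]. We claim none of these techniques. Our contribution is to show that they suffice for the theorem of [4].

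## 2 Notation

We work in the setting of [4]. The observations $x_1,\dots,x_T$ form an arbitrary fixed sequence in the Euclidean ball $\mathbf{B}_d(R)$ of radius $R$ about the origin. Let $\mathcal V$ be the intersection of this ball with a lattice of spacing $\Delta$, and let $p=|\mathcal V|$.

For $L>0$ and $1\le k\le p-1$, write $\mathcal F_{k,L}$ for the set of polygonal lines with $k$ segments, vertices in $\mathcal V$ and length at most $L$. Parametrizations of the same line are identified. The algorithm draws from the finite set $\mathcal F=\bigcup_{k=1}^{p-1}\mathcal F_{k,L}$, which is taken to be nonempty, so that $p\ge2$. The loss is
$$
\ell(\mathbf f,x)=\inf_s|\mathbf f(s)-x|_2^2 .
$$
We write $\ell_t(\mathbf f)=\ell(\mathbf f,x_t)$ and $B=4R^2$. The data and the vertices lie in the ball, hence $0\le\ell_t(\mathbf f)\le B$.

As in [4], the size of the grid satisfies
$$
p\le P,\qquad\text{where } P \text{ depends only on } R,d,L. \tag{1}
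$$
Section 2 of [4] states this with $P=L/(4R^2d^{d/2})$, alongside the spacing condition $\Delta\ge(2R)^{(d+2)/d}/L^{1/d}$. Either assumption will do. Indeed, the open balls of radius $\Delta/2\le R$ about the points of $\mathcal V$ are disjoint and lie in $\mathbf B_d(2R)$. The spacing condition alone therefore gives $p\le(4R/\Delta)^d\le 2^dL/(4R^2)$.

Here is the algorithm of [4]. We include a last update $S_T$, which affects no prediction.

---

**Algorithm 1** The quasi-Bayesian procedure of [4]

1. **Input**: a prior $\pi$ on $\mathcal F$ and $\lambda>0$. Set $S_0\equiv0$.
2. **For** $t=1,\dots,T$:
3. Draw $\hat{\mathbf f}_t$ from $\hat\rho_t$, where $\hat\rho_t(\mathbf f)\propto\pi(\mathbf f)\,e^{-\lambda S_{t-1}(\mathbf f)}$.
4. Observe $x_t$ and set
$$
S_t(\mathbf f)=S_{t-1}(\mathbf f)+\ell_t(\mathbf f)+\frac\lambda2\big(\ell_t(\mathbf f)-\ell_t(\hat{\mathbf f}_t)\big)^2 .
$$
5. **End for**

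---

The symbol $\mathbb E$ denotes expectation over the draws, written $\mathbb E_{(\hat\rho_1,\dots,\hat\rho_t)}$ in [4].

## 3 Regret bound of the algorithm

The following is Theorem 1 of [4], with explicit parameters and constants. The same $\pi$ and $\lambda$ serve for all sequences of length $T$ and all $k$.

**Theorem 1.** *Assume (1). Let $\kappa(\mathbf f)$ be the least $k$ such that $\mathbf f\in\mathcal F_{k,L}$, and take*
$$
\pi(\mathbf f)\propto p^{-3\kappa(\mathbf f)},\qquad \lambda=\frac1{B^2}\sqrt{\frac LT}.
$$
*Then for all $x_1,\dots,x_T\in\mathbf B_d(R)$, Algorithm 1 satisfies*
$$
\sum_{t=1}^T\mathbb E\,\ell(\hat{\mathbf f}_t,x_t)\le\inf_{k\in\{1,\dots,p-1\}}\left\{\inf_{\mathbf f\in\mathcal F_{k,L}}\sum_{t=1}^T\ell(\mathbf f,x_t)+C_{R,d,L}\sqrt{kT}\right\}+C_d\sqrt{LT},
$$
*with $C_{R,d,L}=3B^2\sqrt{P/L}\,\log P$ and $C_d=1$.*

*Proof.* Fix $k$, a line $\mathbf f\in\mathcal F_{k,L}$, and any outcome of the draws. Since the losses lie in $[0,B]$, every $\mathbf g\in\mathcal F$ satisfies
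$$
\ell_t(\mathbf g)\;\le\;S_t(\mathbf g)-S_{t-1}(\mathbf g)\;\le\;\ell_t(\mathbf g)+\frac{\lambda B^2}{2}. \tag{2}
$$
Put $Z_t=\sum_{\mathbf g}\pi(\mathbf g)e^{-\lambda S_t(\mathbf g)}$ and $m_t=\sum_{\mathbf g}\hat\rho_t(\mathbf g)\ell_t(\mathbf g)$. We use in turn the left side of (2), the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $1+v\le e^v$:
$$
\frac{Z_t}{Z_{t-1}}\le\sum_{\mathbf g}\hat\rho_t(\mathbf g)e^{-\lambda\ell_t(\mathbf g)}\le1-\lambda m_t+\frac{\lambda^2B^2}2\le\exp\Big(-\lambda m_t+\frac{\lambda^2B^2}2\Big).
$$
As $Z_0=1$, multiplying over $t$ bounds $Z_T$ from above. Keeping only the term $\mathbf g=\mathbf f$ and using the right side of (2) bounds it from below:
$$
\pi(\mathbf f)\exp\Big(-\lambda\sum_{t=1}^T\ell_t(\mathbf f)-\frac{\lambda^2B^2T}2\Big)\le Z_T\le\exp\Big(-\lambda\sum_{t=1}^Tm_t+\frac{\lambda^2B^2T}2\Big).
$$
Taking logarithms gives
$$
\sum_{t=1}^Tm_t\le\sum_{t=1}^T\ell_t(\mathbf f)+\frac1\lambda\log\frac1{\pi(\mathbf f)}+\lambda B^2T. \tag{3}
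$$

The last term equals $\sqrt{LT}$. At most $p^{j+1}$ lines have $j$ segments, so the normalizing sum of $\pi$ is at most $\sum_{j=1}^{p-1}p^{j+1-3j}\le(p-1)/p<1$. Hence $\pi(\mathbf f)\ge p^{-3k}$, and since $k\le p\le P$,
$$
\frac1\lambda\log\frac1{\pi(\mathbf f)}\le3B^2\sqrt{\frac TL}\;k\log p\le C_{R,d,L}\sqrt{kT}.
$$
Finally, $\hat{\mathbf f}_t$ has law $\hat\rho_t$ given the earlier draws, so $\mathbb E\,m_t=\mathbb E\,\ell(\hat{\mathbf f}_t,x_t)$. Take expectations in (3) and minimize over $\mathbf f$ and $k$. ∎

With the value of $P$ stated in [4], the constant is $C_{R,d,L}=24R^3d^{-d/4}\log P$, which grows only logarithmically in $L$. Condition (1) serves only to express this constant through $R,d,L$. On an arbitrary grid the same proof applies with $P=p$, and the constant then depends on $p$.

Inequality (3) holds for every positive prior, every $\lambda>0$ and every outcome of the draws. It therefore also covers approximate sampling, such as the MCMC scheme proposed in [4]. If the conditional law of $\hat{\mathbf f}_t$ given the past is within total variation distance $\varepsilon_t$ of $\hat\rho_t$, then $\mathbb E\,\ell(\hat{\mathbf f}_t,x_t)\le\mathbb E\,m_t+B\varepsilon_t$. The bound of Theorem 1 thus increases by at most $B\sum_t\varepsilon_t$.

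The quadratic term enters only through (2). Theorem 1 remains true if that term is replaced by any function of $\mathbf f$ and the history with values in $[0,\lambda B^2/2]$, including zero. The non-convexity of $\ell$ is already handled by drawing the curve at random.

Audibert's analysis does exploit the quadratic term. It allows unbounded losses, and in expectation it replaces $\lambda B^2T$ in (3) by $\frac\lambda2\sum_t\mathbb E\big(\ell_t(\mathbf f)-\ell_t(\hat{\mathbf f}_t)\big)^2\le\lambda B^2T/2$. Our argument does not recover that refinement, which Theorem 1 does not need.

## Bibliographie

[1] T. Hastie and W. Stuetzle (1989), *Principal curves*, Journal of the American Statistical Association, 84:502–516.

[2] B. Kégl, A. Krzyżak, T. Linder and K. Zeger (2000), *Learning and design of principal curves*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 22:281–297.

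[3] G. Biau and A. Fischer (2012), *Parameter selection for principal curves*, IEEE Transactions on Information Theory, 58(3).

[4] L. Li, B. Guedj and S. Loustau, *Courbes principales dans un contexte d'apprentissage en ligne*.

[5] J.-Y. Audibert (2009), *Fast learning rates in statistical inference through aggregation*, The Annals of Statistics, 37(4):1591–1646.

[6] L. Li, B. Guedj and S. Loustau (2018), *A quasi-Bayesian perspective to online clustering*, Electronic Journal of Statistics, 12(2); arXiv:1602.00522.

[7] B. Guedj and L. Li (2018), *Sequential learning of principal curves: summarizing data streams on the fly*, arXiv:1805.07418.

[8] N. Littlestone and M. K. Warmuth (1994), *The weighted majority algorithm*, Information and Computation, 108(2):212–261.

[9] V. Vovk (1990), *Aggregating strategies*, Proceedings of the Third Annual Workshop on Computational Learning Theory.

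[10] Y. Freund and R. E. Schapire (1997), *A decision-theoretic generalization of on-line learning and an application to boosting*, Journal of Computer and System Sciences, 55(1):119–139.

[11] N. Cesa-Bianchi and G. Lugosi (2006), *Prediction, Learning, and Games*, Cambridge University Press, New York.

[12] V. Cohen-Addad, B. Guedj, V. Kanade and G. Rom (2019), *Online k-means clustering*, arXiv:1909.06861.
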